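\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=27mm]{geometry}

\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\sT{\mathsf{T}}
\def\1{{\bf 1}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\be{\bm{e}}
\def\rO{{\rm O}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Pseudospectra of Defective\\
Matrix-Valued Dynamical Systems\\
without Jordan Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $n\times n$ matrices $S^{t+1}+bS^{t+2}+\delta J$,
$t=1,\dots,n-2$, where $S$ is the shift matrix and $J$ is the all-ones
matrix. By constructing right and left Jordan chains, Morimoto, Katori,
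and Shirai enclosed the $\varepsilon$-pseudospectrum in a disk of radius
$\rO(\varepsilon^{(t+1)/(n+t+1)})$ about the origin and disks of radius
$\rO(\varepsilon)$ about the non-zero eigenvalues. We give a short proof
which uses only the Sherman--Morrison formula and a compactness argument.
The inclusion requires a nondegeneracy condition on $(b,\delta)$, which
is implicit in the original statement and holds generically. For
$\delta\neq0$ our proof decides exactly when the inclusion is true. For
generic parameters it also gives the infimum of each constant in the
radii. This confirms the stated values at the non-zero eigenvalues and
corrects the stated value at the origin.

\vskip 0.2cm
\noindent Keywords: Nonnormal matrices, Defective eigenvalue,
Pseudospectrum dynamics, Rank one perturbation, Poles of resolvents

\vskip 0.2cm
\noindent{\it 2020 Mathematics Subject Classification:}
15A18; 15A21; 15B05; 47A10
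\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $M\in\C^{n\times n}$ and let $\|\cdot\|$ denote the 2-norm. For
$\varepsilon>0$, the \textit{$\varepsilon$-pseudospectrum} of $M$ is
\[
\sigma_\varepsilon(M):=\{z\in\C:\|(zI-M)^{-1}\|>\varepsilon^{-1}\},
\]
where the norm is taken to be infinite at the eigenvalues \cite{TE05}.
The \textit{index} of an eigenvalue is the size of its largest Jordan
block. It is also the order of the pole of the resolvent $(zI-M)^{-1}$
at that eigenvalue \cite[Section I.5]{Kato}. One can therefore study
pseudospectra either through a Jordan basis or directly through the
resolvent. In this paper we take the second route.

Let $S=S_n$ be the $n\times n$ \textit{shift matrix}, with ones on the
first superdiagonal and zeros elsewhere. Let $\1$ be the all-ones vector
and $J:=\1\1^{\sT}$. Morimoto, Katori, and Shirai \cite{MKS24a,MKS24b}
introduced the matrix-valued dynamical system
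\begin{equation}
A=A(t):=N+\delta J,\qquad N:=S^{t+1}+bS^{t+2},\qquad b,\delta\in\C,
\label{eq:model}
\end{equation}
with discrete time $t=0,1,\dots,T:=n-2$. Throughout we write
\[
m:=t+1,\qquad n=mp+r,\quad 1\le r\le m,
\]
so that $p=\lfloor(n-1)/m\rfloor\ge1$. The algebraic multiplicity, the
geometric multiplicity, and the index of $\lambda_0:=0$ are denoted by
$a_0$, $g_0$, and $k_0$. The distinct non-zero eigenvalues of $A$ are
$\lambda_1,\dots,\lambda_q$, and $\D(\zeta,\rho)$ is the open disk with
center $\zeta$ and radius $\rho$.

The main theorem of \cite{MKS24b}, Theorem 3.8 there, states that for
each $t=1,\dots,T$ there are constants $C_j>0$ such that
\begin{equation}
\sigma_\varepsilon(A)\subseteq
\D\Big(0,(\varepsilon C_0)^{(t+1)/(n+t+1)}\Big)\cup
\bigcup_{j=1}^{q}\D(\lambda_j,\varepsilon C_j),
\qquad 0<\varepsilon<1,
\label{eq:main}
\end{equation}
with $q=p+1$. It adds that the infimum of $C_j$, $j\geq1$, is the
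condition number $\kappa_j$ of $\lambda_j$, and that the infimum of $C_0$
is $t\kappa_0$, where $\kappa_0$ is a generalized condition number (see
Section \ref{sec:poles}). The proof has four stages: a double-sum
computation of the eigenvalue equation, a construction of right Jordan
chains, a construction of bi-orthonormal left chains, and a Jordan
decomposition of the resolvent. That statement and its proof presuppose
the following condition, which we call \textit{regularity}:
\[
\text{(R)}\qquad \text{$A$ has $p+1$ distinct non-zero eigenvalues.}
\]

Our results are as follows.
\begin{description}
\item{(i)} For all parameters, one application of the Sherman--Morrison
formula gives the characteristic polynomial and the resolvent of $A$
(Theorem \ref{thm:ev}). Condition (R) holds for all but finitely many $b$
and, for each such $b$, all but finitely many $\delta$
(Proposition \ref{thm:generic}).

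\item{(ii)} Under (R), the inclusion \eqref{eq:main} holds with constants
independent of $\varepsilon$. More generally, for $\delta\ne0$ we give a
necessary and sufficient condition for \eqref{eq:main}
(Theorem \ref{thm:main} (i)). Some condition is needed, since
\eqref{eq:main} is false for certain $(b,\delta)$
(Examples \ref{ex:1} and \ref{ex:2}).

\item{(iii)} Under (R), the infimum of $C_j$ is $\kappa_j$ for each
$j\ge1$. The infimum of $C_0$ is $0$ rather than $t\kappa_0$, because the
exponent in \eqref{eq:main} can be improved to $1/k_0$. With the improved
exponent the infimum is an explicit number which is at most $t\kappa_0$
(Theorem \ref{thm:main} (ii), (iii) and Proposition \ref{thm:L}).

\item{(iv)} For $\delta\ne0$ and every $b$, a dimension count gives all
the Jordan blocks at $\lambda_0$ (Proposition \ref{thm:jordan}). This is
not needed for \eqref{eq:main}.
\end{description}
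Thus we prove the theorem of \cite{MKS24b} with its implicit hypothesis
made explicit and with the value of one infimum corrected. No result of
\cite{MKS24a,MKS24b} is used.

The tools are classical. The inversion formula is due to Sherman and
Morrison \cite{SM50}. The factorization of the characteristic polynomial
of a rank one perturbation appears in Savchenko \cite{Sav03} and in Ran
and Wojtylak \cite[Proposition 2.2]{RW11}. H\"ormander and Melin
\cite{HM94}, Moro and Dopico \cite{MD03}, and Savchenko \cite{Sav03}
showed that a generic rank one perturbation destroys one largest Jordan
block and keeps the others, and Savchenko \cite{Sav04} characterized this
behavior by resolvent methods. The generic case of (iv) is an instance of
it. The asymptotic radii of pseudospectra as $\varepsilon\to0$ are known
for arbitrary matrices \cite[Section 52]{TE05},
\cite[Theorem 4.2]{GMMSW15}, and Lemma \ref{thm:disks} below is an
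elementary variant covering all $0<\varepsilon<1$. Our contribution is
the observation that for \eqref{eq:model} the numerator in the
Sherman--Morrison formula never vanishes. The pole orders required for
\eqref{eq:main} can then be read off from one scalar polynomial.

Section \ref{sec:ev} derives the resolvent formula and the eigenvalue
equation. The main theorem is proved in Sections \ref{sec:poles} and
\ref{sec:pseudo}, using only Theorem \ref{thm:ev} from Section
\ref{sec:ev}. Section \ref{sec:jordan} treats the generalized eigenspace.
Section \ref{sec:ex} shows why the original statement has to be amended,
and Section \ref{sec:future} mentions two remaining problems.

\section{Eigenvalue Dynamics}
\label{sec:ev}

Let $\be_1,\dots,\be_n$ be the standard basis and
$V_k:={\rm span}\{\be_1,\dots,\be_k\}$. Since $N^k=S^{mk}(I+bS)^k$, we
have $N^{p+1}=0$, and for $0\le k\le p$,
\begin{equation}
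\text{the lowest non-zero diagonal of $N^k$ is the $mk$-th, and it
consists of ones.}
\label{eq:stair}
\end{equation}
In particular $N^p\1\ne0$ and $\1^{\sT}N^p\neq0$. Put
$\mu_k:=\1^{\sT}N^k\1$ and
\[
G(z):=\sum_{k=0}^{p}z^{p-k}N^k,\qquad
P(z):=z^{p+1}-\delta\,\1^{\sT}G(z)\1
=z^{p+1}-\delta\sum_{k=0}^p\mu_kz^{p-k}.
\]
Let $s\ge0$ be the multiplicity of $0$ as a root of $P$. Thus $s=0$ if
and only if $\delta\mu_p\ne0$.

\begin{thm}
\label{thm:ev}
Let $0\le t\le T$ and $b,\delta\in\C$.
\begin{description}
\item{\rm (i)} The characteristic polynomial and the resolvent of $A$ are
\begin{align}
\det(zI-A)&=z^{n-p-1}P(z),
\label{eq:det}\\
R(z):=(zI-A)^{-1}
&=\frac{1}{z^{p+1}}\left\{G(z)+\frac{\delta}{P(z)}\,G(z)JG(z)\right\}.
\label{eq:res}
\end{align}
Hence the non-zero eigenvalues are the non-zero roots of $P$, with the
same multiplicities, and $a_0=n-p-1+s$.
\item{\rm (ii)} The eigenvectors $\bv$ of non-zero eigenvalues satisfy
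$\1^{\sT}\bv\ne0$. If $\delta\ne0$, then
$\ker A=\{\bv\in V_m:\1^{\sT}\bv=0\}$, and so $g_0=t$.
\end{description}
\end{thm}

\begin{proof}
(i) We have $(zI-N)G(z)=z^{p+1}I$. So for $z\neq0$,
\[
zI-A=(zI-N)(I-\bx\1^{\sT}),\qquad \bx:=\delta z^{-p-1}G(z)\1,
\]
and $1-\1^{\sT}\bx=z^{-p-1}P(z)$. Now apply the identities
$\det(I-\bx\1^{\sT})=1-\1^{\sT}\bx$ and
$(I-\bx\1^{\sT})^{-1}=I+\bx\1^{\sT}/(1-\1^{\sT}\bx)$.

(ii) If $\1^{\sT}\bv=0$, then $A\bv=N\bv$, and $N$ has no non-zero
eigenvalue. The last entry of $A\bv$ is $\delta\1^{\sT}\bv$. Hence for
$\delta\neq0$, $A\bv=0$ if and only if $\1^{\sT}\bv=0$ and
$\bv\in\ker N=V_m$.
\end{proof}

By \eqref{eq:det}, (R) means that $s=0$ and all roots of $P$ are simple.
In particular (R) implies $\delta\neq0$.

\begin{rem}
\label{rem:mu}
Write $x_+:=\max\{x,0\}$. From $\1^{\sT}S^\ell\1=(n-\ell)_+$ and
$x_+=x+(-x)_+$ we get
\begin{align}
\mu_k&=\sum_{i=0}^k\binom{k}{i}b^i(n-mk-i)_+
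\label{eq:mu}\\
&=(n-mk)(1+b)^k-kb(1+b)^{k-1}
+\sum_{i=n-mk+1}^{k}\binom{k}{i}b^i(i-n+mk).
\nonumber
\end{align}
With these coefficients, $P(z)/(1+b)^{p+1}=0$ is the polynomial equation
of \cite[Theorem 2.1]{MKS24b}, where the lower limit $n-t(p_1-k)+1$
should read $n-(t+1)(p_1-k)+1$. The indicator function there only
discards empty sums. The other form of the equation in that theorem
follows by summing geometric series.
\end{rem}

\begin{prop}
\label{thm:generic}
Fix $n$ and $t$. Then $\mu_p\ne0$ for all but at most $\min\{p,r-1\}$
values of $b$, and in particular for all $b\ge0$. If $\mu_p\ne0$, then
{\rm (R)} holds for all but at most $p$ non-zero values of $\delta$.
\end{prop}

\begin{proof}
By \eqref{eq:mu}, $\mu_p=\sum_i\binom{p}{i}b^i(r-i)_+$. This polynomial
in $b$ has degree $\min\{p,r-1\}$, nonnegative coefficients, and constant
term $r>0$. Next write $P(z)=z^{p+1}(1-\delta g(z))$, where
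$g(z):=\sum_{k=0}^p\mu_kz^{-k-1}$. A non-zero multiple root satisfies
$g'(z)=0$ and $\delta=1/g(z)$. Since $\mu_0=n$, the polynomial
$z^{p+2}g'(z)$ has degree $p$, which leaves at most $p$ values of
$\delta$.
\end{proof}

\section{Pseudospectrum Dynamics}
\label{sec:PS}

In this section $1\le t\le T$ and $\delta\ne0$. Then $\lambda_0=0$ is an
eigenvalue because $g_0=t$, and $q\ge1$ because ${\rm tr}\,A=n\delta\ne0$.

\subsection{Poles of the resolvent and condition numbers}
\label{sec:poles}

\begin{prop}
\label{thm:poles}
A non-zero root of $P$ of multiplicity $d$ is a pole of $R$ of order $d$.
The order $k_0$ of the pole at the origin satisfies $k_0\le p+1$ if
$s=0$, and $k_0=p+1+s$ if $s\ge1$.
\end{prop}

\begin{proof}
The matrix $G(z)JG(z)=(G(z)\1)(\1^{\sT}G(z))$ never vanishes, since
$G(z)$ is invertible for $z\ne0$ and $G(0)=N^p$. So the poles of the
expression in braces in \eqref{eq:res} are exactly the roots of $P$, and
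their orders are the multiplicities.
\end{proof}

We recall the constants used in \cite{MKS24b}. If $\lambda_j$ is simple,
the residue of $R$ at $\lambda_j$ is the eigenprojection $\Pi_j$, and
$\kappa_j:=\|\Pi_j\|$ is the \textit{condition number} of $\lambda_j$.
At the origin put
\[
L:=\lim_{z\to0}z^{k_0}R(z).
\]
Let $V^{-1}AV$ be any Jordan form of $A$. For the $\ell$-th block $S_{k_0}$
of maximal size at $\lambda_0$, let $\bv_\ell$ be the first of its columns
in $V$ and $\bw_\ell^\dagger$ the last of its rows in $V^{-1}$. The
\textit{generalized condition number} is
$\kappa_0:=\max_\ell\|\bv_\ell\|\|\bw_\ell\|$. Since
$(zI-S_d)^{-1}=\sum_{k<d}z^{-k-1}S_d^k$ and there are $g_0=t$ blocks in
all, every choice of $V$ gives
\begin{equation}
L=\sum_\ell\bv_\ell\bw_\ell^\dagger,\qquad \|L\|\le t\kappa_0.
\label{eq:Lkappa}
\end{equation}

\subsection{Pseudospectra at each time}
\label{sec:pseudo}

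The following lemma holds for any square matrix with resolvent $R$ and
distinct eigenvalues $\lambda_0,\dots,\lambda_q$, $q\ge1$. Fix exponents
$\nu_0,\dots,\nu_q>0$ and put
\[
F_j(z):=|z-\lambda_j|^{\nu_j}\|R(z)\|,\qquad
\gamma_j:=\lim_{z\to\lambda_j}F_j(z)\in[0,\infty].
\]
The limit exists because $\lambda_j$ is a pole of $R$. We call positive
constants $(C_0,\dots,C_q)$ \textit{admissible} if
\begin{equation}
\sigma_\varepsilon\subseteq
\bigcup_{j=0}^q\D\big(\lambda_j,(\varepsilon C_j)^{1/\nu_j}\big)
\label{eq:disks}
\end{equation}
for all $0<\varepsilon<1$.

\begin{lem}
\label{thm:disks}
Admissible constants exist if and only if every $\gamma_j$ is finite. In
that case, for each $j$, the infimum of $C_j$ over the admissible tuples
is $\gamma_j$. Moreover, if $C_j>\gamma_j$ for all $j$, then
\eqref{eq:disks} holds for all sufficiently small $\varepsilon$.
\end{lem}

\begin{proof}
A point $z$ outside the spectrum lies in $\sigma_\varepsilon$ exactly when
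$\varepsilon>1/\|R(z)\|$. It lies in the union \eqref{eq:disks} for all
these $\varepsilon$ if and only if
\begin{equation}
F_j(z)\le C_j\quad\text{for some $j$}.
\label{eq:crit}
\end{equation}
So admissibility means that \eqref{eq:crit} holds throughout the bounded
set $\sigma_1$, with the eigenvalues removed.

As $z\to\lambda_j$, we have $F_j\to\gamma_j$ and $F_i\to\infty$ for
$i\ne j$. Hence admissibility forces $C_j\ge\gamma_j$. Conversely, let
$C_j>\gamma_j$ for all $j$. Then \eqref{eq:crit} holds on an open
neighborhood $U$ of the spectrum. Outside $U$ the resolvent is bounded,
so $\sigma_\varepsilon\subseteq U$ for small $\varepsilon$, which proves
the last claim. Every $F_i$ is bounded on $\sigma_1\setminus U$, so the
tuple becomes admissible once any single $C_i$ is made large enough.
Choosing $i\ne j$ shows that the infimum of $C_j$ is $\gamma_j$.
\end{proof}

\begin{thm}
\label{thm:main}
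Let $1\le t\le T$, $b\in\C$, and $\delta\ne0$.
\begin{description}
\item{\rm (i)} There are constants $C_j>0$, independent of $\varepsilon$,
for which \eqref{eq:main} holds if and only if the non-zero roots of $P$
are simple and
\[
s=0,\qquad\text{or}\qquad s=1\ \text{and}\ (t+1)\mid n.
\]
In particular, \eqref{eq:main} holds under {\rm (R)}, with $q=p+1$.
\item{\rm (ii)} Assume {\rm (R)}. In \eqref{eq:main}, the infimum of $C_j$
is $\kappa_j$ for each $j=1,\dots,p+1$, and the infimum of $C_0$ is $0$.
\item{\rm (iii)} Assume {\rm (R)}. Then \eqref{eq:main} also holds with
$(t+1)/(n+t+1)$ replaced by the larger exponent $1/k_0$. The infimum of
$C_j$, $j\geq1$, is again $\kappa_j$, and the infimum of $C_0$ is
$\|L\|\le t\kappa_0$.
\end{description}
In {\rm (ii)} and {\rm (iii)}, any constants larger than these infima
work simultaneously for all sufficiently small $\varepsilon$.
\end{thm}

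\begin{proof}
Apply Lemma \ref{thm:disks} with $\nu_j=1$ for $j\ge1$ and
\[
\nu_0=\frac{n+t+1}{t+1}=p+1+\frac rm\in(p+1,p+2].
\]
By Proposition \ref{thm:poles}, $\gamma_j$ is finite for $j\geq1$ exactly
when $\lambda_j$ is a simple root of $P$, and then $\gamma_j=\kappa_j$.
Likewise $\gamma_0$ is finite exactly when $k_0\le\nu_0$, that is, when
$s=0$, or $s=1$ and $r=m$. This proves (i). Under (R) we have
$k_0\le p+1<\nu_0$, so $\gamma_0=0$, which proves (ii). For (iii) take
$\nu_0=k_0$ instead. Then $\gamma_0=\|L\|$, and \eqref{eq:Lkappa} applies.
\end{proof}

\subsection{The generalized eigenspace of $\lambda_0=0$}
\label{sec:jordan}

The main theorem is now proved. We next recover the Jordan form, again
without constructing chains.

\begin{prop}
\label{thm:jordan}
Let $1\le t\le T$ and $\delta\ne0$. If $s=0$, the Jordan blocks of $A$ at
$\lambda_0$ are
\begin{equation}
\underbrace{S_{p+1}\oplus\cdots\oplus S_{p+1}}_{r-1}\oplus
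\underbrace{S_p\oplus\cdots\oplus S_p}_{m-r}.
\label{eq:blocks}
\end{equation}
If $s\ge1$, then $r\ge2$, and one block $S_{p+1}$ in \eqref{eq:blocks} is
replaced by $S_{p+1+s}$.
\end{prop}

\begin{proof}
Let $1\le k\le p+1$. Telescoping gives
\[
A^k\bv=N^k\bv+\delta\sum_{j=0}^{k-1}(\1^{\sT}A^j\bv)\,N^{k-1-j}\1 .
\]
By \eqref{eq:stair}, the last non-zero entries of $N^i\1$, $0\le i<k$, are
at the distinct positions $n-mi>n-mk$, where $N^k\bv$ vanishes. Hence
$A^k\bv=0$ if and only if $N^k\bv=0$ and $\1^{\sT}A^j\bv=0$ for all $j<k$.
The last conditions are equivalent to $\1^{\sT}N^j\bv=0$ for all $j<k$,
since either set gives $A^j\bv=N^j\bv$ by induction. The first non-zero
entries of the rows $\1^{\sT}N^j$ are at the distinct positions
$mj+1\le\min\{mk,n\}$. So these $k$ conditions are independent on
$\ker N^k=V_{\min\{mk,n\}}$, and
\[
\dim\ker A^k=\min\{mk,n\}-k.
\]
Taking differences, we see that all $t$ blocks have size at least $p$, and
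exactly $r-1$ of them have size at least $p+1$. The total excess of the
block sizes over $p+1$ is $a_0-\dim\ker A^{p+1}=s$. If $s\ge1$, the
largest block accounts for all of it by Proposition \ref{thm:poles}.
\end{proof}

The list \eqref{eq:blocks} is that of \cite[Proposition 3.2]{MKS24b}. The
constant in Theorem \ref{thm:main} (iii) has the following closed form,
which does not depend on $\delta$.

\begin{prop}
\label{thm:L}
Let $1\le t\le T$ and $\delta\mu_p\ne0$. Then
\[
\begin{array}{lll}
k_0=p+1, & L=N^p-\mu_p^{-1}N^pJN^p, & \text{if $r\ge2$},\\[1mm]
k_0=p, & L=(I-N^pJ)\,N^{p-1}(I-JN^p), & \text{if $r=1$}.
\end{array}
\]
\end{prop}

\begin{proof}
The values of $k_0$ are given by \eqref{eq:blocks}. Insert
\[
G(z)=N^p+zN^{p-1}+\rO(z^2),\qquad
\frac{\delta}{P(z)}=-\frac1{\mu_p}+\frac{\mu_{p-1}}{\mu_p^2}\,z+\rO(z^2)
\]
into the braces in \eqref{eq:res}. If $r\ge2$, then $L$ is the constant
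term. If $r=1$, then $\mu_p=1$ and $L$ is the coefficient of $z$,
\[
N^{p-1}-N^{p-1}JN^p-N^pJN^{p-1}+\mu_{p-1}N^pJN^p.
\]
This factors as stated because $JN^{p-1}J=\mu_{p-1}J$.
\end{proof}

\begin{rem}
Apart from Remark \ref{rem:mu} and Proposition \ref{thm:generic}, we have
used only $N^{p+1}=0$ and \eqref{eq:stair}. Theorems \ref{thm:ev} and
\ref{thm:main} and the propositions of this section therefore hold, with
the same proofs, for $N=S^{t+1}(I+b_1S+b_2S^2+\cdots)$. This extension is
proposed in \cite[Section 5]{MKS24b}.
\end{rem}

\section{Exceptional Parameters and Sharpness}
\label{sec:ex}

The first two examples show that \eqref{eq:main} can fail in either of
the two ways allowed by Theorem \ref{thm:main} (i).

\begin{ex}
\label{ex:1}
Let $n=3$ and $t=1$. Then $P(z)=z^2-3\delta z-\delta$ for every $b$. At
$\delta=-4/9$ this is $(z+2/3)^2$. The resolvent has a double pole at
$-2/3$, and \eqref{eq:main} fails.
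\end{ex}

\begin{ex}
\label{ex:2}
Let $n=5$ and $t=2$. Then $P(z)=z^2-5\delta z-\delta(2+b)$. At $b=-2$ and
any $\delta\ne0$, there is only one non-zero eigenvalue, and
$k_0=3>8/3=(n+t+1)/(t+1)$. Again \eqref{eq:main} fails.
\end{ex}

\begin{rem}
Assume (R). Even with the exponent $1/k_0$, the infimum of $C_0$ is in
general smaller than $t\kappa_0$. If $2\le r\le t$, the sum in
\eqref{eq:Lkappa} has $r-1$ terms, so
$\|L\|\le(r-1)\kappa_0<t\kappa_0$ for every Jordan basis. If $b=0$ and
$r\ge2$, then $L$ vanishes outside its upper right $r\times r$ corner,
which is the orthogonal projection onto the vectors with zero sum. Hence
$\|L\|=1$.
\end{rem}

\begin{rem}
In Theorem \ref{thm:main} the infima are approached one at a time on the
whole range $0<\varepsilon<1$, or simultaneously for small $\varepsilon$.
In general they cannot be approached simultaneously on the whole range.
Suppose that a bounded sequence of admissible tuples has
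$C_j\to\kappa_j$ for some $j\geq1$. By \eqref{eq:crit}, $F_j\le\kappa_j$
near $\lambda_j$. Take unit vectors with $\by^\dagger\Pi_j\bx=\kappa_j$.
The rational function $(z-\lambda_j)\by^\dagger R(z)\bx$ then has a local
maximum of its modulus at $\lambda_j$, so it is constant. Letting
$z\to\infty$ gives $\kappa_j=\by^\dagger\bx\le1$. But for $n=3$, $t=1$,
$\delta=1/4$, condition (R) holds, and the eigenvalue $1$ has right and
left eigenvectors $(2,1,1)^{\sT}$ and $(1,1,2)^{\sT}$. Its condition
number is $6/5$.
\end{rem}

\section{Future Problems}
\label{sec:future}

\begin{description}
\item{(1)} All statements above concern fixed $n$ and $t$. Since
\eqref{eq:res} is exact, lower bounds on $|P(z)|$ should lead to versions
of Theorem \ref{thm:main} with explicit dependence on $n$ for
$\varepsilon$ fixed.
\item{(2)} The conjecture of \cite[Section 5]{MKS24b}, which describes the
component of $\sigma_\varepsilon(A)$ containing $\lambda_0$ by a reduced
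symbol curve, is not addressed here. Proposition \ref{thm:L} gives
information on that component only in the limit $\varepsilon\to0$.
\end{description}

\end{document}
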